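# Virtual Double Oracle Revisited: Counterexamples and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual Double Oracle (VDO) runs exponential weights on growing strategy populations in a two-player zero-sum game. The main theorem of the paper introducing it asserts exploitability at most $2\sqrt{2\ln k/T}$ after $T$ rounds, where $k$ is the final population size.

**That theorem is false as stated, so we cannot prove it at full strength.** We give two counterexamples. The first works for every learning rate. In the second, $k=3$ and the exploitability is at least $1/20$ at arbitrarily large horizons.

We prove a corrected theorem from one inequality and a count. The asserted bound holds, with the same constant, after adding one term: the largest regret against a strategy not yet admitted, summed over the players and divided by $T$. The coefficient of this term is optimal. A stronger admission rule makes the term vanish and gives exactly the asserted inequality.

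## KEYWORDS

Double oracle, exponential weights, exploitability, growing expert sets, counterexample

## 1 INTRODUCTION

Population methods solve a large zero-sum game by working with a few strategies and asking an oracle for more. **Double Oracle** [7] solves each restricted game exactly. **Online Double Oracle** [2] uses multiplicative weights (MWU) instead, restarts at each expansion, and has exploitability $O(\sqrt{k\ln k/T})$. **Virtual Double Oracle**, due to Wang, Aristi Reina and Papadaki [9], avoids the restart by crediting each newcomer with its payoffs against all past play. Their Theorem 17 asserts that

$$\mathrm{Exploit}(\bar\pi_1^T,\bar\pi_2^T)\le 2\sqrt{\frac{2\ln k}{T}}.\tag{$\star$}$$

The obstacle to $(\star)$ is that a player can reconstruct a newcomer's weight but cannot recover the payoff it lost while that strategy was unavailable. Once this loss is counted, the analysis becomes very short. Under a suitable normalisation, a round of play never increases a population's total weight. The final total is therefore at most the sum of the weights with which its members entered.

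Our results are the following.

- *A corrected bound with a short proof.* Inequality $(\star)$ holds with one additional term, in the full game and under any admission rule (Theorem 5). The proof needs no virtual learner, no division into windows and no cited regret theorem.
- *Counterexamples.* Inequality $(\star)$ can fail after every strategy has been discovered (Theorem 6). It can also fail with $k=3$ and $T$ arbitrarily large (Theorem 7). No larger constant repairs it.
- *Two repairs.* A look-ahead admission rule gives $(\star)$ exactly (Corollary 9). Ordinary best responses to the whole history give $O(\sqrt{k/T})$ (Proposition 10).

Sections 2 and 3 cover background and earlier work. Section 4 proves the basic inequality, Section 5 gives the corrected bound and the counterexamples, and Section 6 gives the repairs.

## 2 BACKGROUND

### 2.1 Games and Regret

The players have finite strategy sets $S_1,S_2$ and a payoff matrix $A$ with entries in $[-1,1]$. Their utilities are $u_1(\pi_1,\pi_2)=\pi_1^\top A\pi_2=-u_2(\pi_2,\pi_1)$. In round $t$ they simultaneously play mixtures $\pi_1^t,\pi_2^t$. We write $\bar\pi_i^t$ for the average of $\pi_i^1,\dots,\pi_i^t$.

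**Definition 1 (Exploitability and regret).** For $s\in S_i$ and $t\ge0$, let

$$R_i^t(s)=\sum_{\tau=1}^t\big[u_i(s,\pi_{-i}^\tau)-u_i(\pi_i^\tau,\pi_{-i}^\tau)\big].$$

The exploitability of the average profile is

$$E_T=\mathrm{Exploit}(\bar\pi_1^T,\bar\pi_2^T)=\max_{s\in S_1}u_1(s,\bar\pi_2^T)+\max_{s\in S_2}u_2(s,\bar\pi_1^T).$$

The two realised utilities cancel in each round, which gives the standard identity (cf. [3])

$$T\,E_T=\max_{s\in S_1}R_1^T(s)+\max_{s\in S_2}R_2^T(s).\tag{1}$$

### 2.2 Virtual Double Oracle

**Definition 2 (VDO).** Fix $\eta>0$. Player $i$ *uses virtual weights* on nonempty populations $\Pi_i^1\subseteq\Pi_i^2\subseteq\dots\subseteq S_i$ if $\pi_i^t$ is supported on $\Pi_i^t$ and

$$\pi_i^t(s)\propto\exp\Big(\eta\sum_{\tau<t}u_i(s,\pi_{-i}^\tau)\Big),\qquad s\in\Pi_i^t.\tag{2}$$

In *VDO*, both players use virtual weights and start with one strategy. After each round, a player computes a best response to the opponent's average over its current *window* and admits that response if it is new. The window consists of the rounds since the player's last admission, or all rounds if there has been none.

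This is Algorithm 4 of [9], whose Lines 8 and 12 maintain (2). Each player keeps its own window, as in the Online Single Oracle routine that the algorithm follows. We put $k=\max_i|\Pi_i^{T+1}|$. The argument for $(\star)$ in [9] takes $\eta=\sqrt{2\ln k/T}$.

## 3 RELATED WORK

*Analyses of VDO.* A later paper by the same authors [10] takes best responses to the whole history and states the rate $O(\sqrt{k/T})$ in place of $(\star)$. It telescopes a log-potential and charges each admission its jump. The resulting rate covers deviations within the discovered populations, and it assumes that the jumps sum to $O(k)$. Proposition 10 uses the same accounting and removes both restrictions when the gaps between oracle calls are bounded. We know of no earlier counterexample to $(\star)$.

*Growing sets of experts.* Our proof technique comes from the analysis of specialists [1, 4]. The closest result is Mourtada and Maillard's bound for GrowingHedge under exp-concave losses [8, Section 4.2], where an expert's prior weight may be chosen when it enters. VDO corresponds to choosing the exponential of $\eta$ times the regret at entry. Theorem 5 adapts their argument to this choice and to bounded payoffs. Regret bounds in terms of the number of distinct leaders, as in Proposition 10, go back to Gofer et al. [5].

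*Lower bounds.* Theorem 6 uses a reweighted form of the bigger-number game, which Zhang and Sandholm [11, Theorem 3.2] used against Double Oracle. The observation that best responses climb this game one step at a time is theirs.

## 4 VIRTUAL WEIGHTS AS REGRETS

Fix a player and drop its index. For every strategy, admitted or not, put

$$w^t(s)=\exp\big(\eta R^t(s)-\eta^2t/2\big).$$

By (2), $\pi^t$ is proportional to $w^{t-1}$ on $\Pi^t$, because the extra factors do not depend on $s$.

**Lemma 3 (Play creates no weight).** *For every $t\ge1$,*

$$\sum_{s\in\Pi^t}w^t(s)\le\sum_{s\in\Pi^t}w^{t-1}(s).$$

*Proof.* Let $X\in[-1,1]$ be the round-$t$ utility of a strategy drawn from $\pi^t$, and let $f(\lambda)=\ln\mathbb E\,e^{\lambda(X-\mathbb EX)}$. The left side divided by the right side is $e^{f(\eta)-\eta^2/2}$. We have $f(0)=f'(0)=0$. Also $f''\le1$, since $f''$ is the variance of $X$ under a reweighted distribution. Hence $f(\eta)\le\eta^2/2$, which is Hoeffding's lemma [6]. □

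Total weight can therefore grow only through admissions. The next quantity bounds what each admission adds.

**Definition 4 (Hidden regret).** The hidden regret $\rho_i$ is the least nonnegative number such that $R_i^t(s)\le\rho_i$ whenever $1\le t\le T$ and $s\in S_i\setminus\Pi_i^t$.

## 5 THEORETICAL RESULTS

### 5.1 The Corrected Exploitability Bound

**Theorem 5 (Corrected bound).** *Suppose both players use virtual weights, with any admission rule and any $\eta>0$. Then*

$$E_T\le\frac{2\ln k}{\eta T}+\eta+\frac{\rho_1+\rho_2}{T}.$$

*In particular, for $k\ge2$ and $\eta=\sqrt{2\ln k/T}$,*

$$E_T\le2\sqrt{\frac{2\ln k}{T}}+\frac{\rho_1+\rho_2}{T}.\tag{3}$$

*Proof.* Fix a player. A strategy that first appears in $\Pi^t$ brings weight $w^{t-1}(s)\le e^{\eta\rho}$, since either $t=1$ or $s\notin\Pi^{t-1}$. At most $k$ strategies appear, so Lemma 3 gives $\sum_{s\in\Pi^T}w^T(s)\le ke^{\eta\rho}$. Keeping one term and taking logarithms,

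$$R^T(s)\le\frac{\ln k}{\eta}+\frac{\eta T}{2}+\rho\qquad\text{for }s\in\Pi^T.$$

For $s\notin\Pi^T$ the same bound holds by the definition of $\rho$. Add the two players' bounds and apply (1). □

As in [9], the tuning in (3) refers to the final population size. If only an upper bound $K\ge\max\{k,2\}$ is known in advance, then $\eta=\sqrt{2\ln K/T}$ gives (3) with $K$ in place of $k$.

### 5.2 The Additional Term Is Necessary

**Theorem 6 (Failure after full discovery).** *Let $n\ge2$, $\eta>0$ and $0<\delta<e^{-2\eta n}/n$. On $S_1=S_2=\{1,\dots,n\}$ define*

$$A_{rc}=\begin{cases}\operatorname{sgn}(r-c),&|r-c|\le1,\\(1-\delta)\operatorname{sgn}(r-c),&|r-c|>1.\end{cases}$$

*Start both players at strategy $1$. However ties are broken, VDO has admitted all $n$ strategies after round $n-1$, and for every $T\ge n-1$,*

$$E_T\ge\frac{2(1-\delta)(n-1)}{T}.$$

*Proof.* The matrix is antisymmetric, so both players have the same utility function. Against a mixture whose largest supported number is $j<n$, strategy $j+1$ earns more than $1-\delta$, and every larger strategy earns exactly $1-\delta$. Every best response is thus at most $j+1$. By induction, $\Pi_i^t\subseteq\{1,\dots,t\}$.

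Strategy $n$ therefore earns at least $1-\delta$ against each of the opponent's first $n-1$ plays, and at least $0$ against the later ones. This proves the lower bound.

For the discovery statement, suppose both populations equal $\{1,\dots,t\}$ in round $t<n$ and both windows begin in that round. This holds for $t=1$. By (2), the opponent plays $t$ with probability at least $e^{-2\eta n}/n>\delta$. A strategy $r\le t$ earns at most $0$ against $t$, so it earns less than $1-\delta$ overall. Hence $t+1$ is the unique best response. Both players admit it and begin new windows. □

For $n=T=k=10$, the theorem gives $E_T>1.6$, whereas $(\star)$ asserts $E_T<1.4$. For $n=T=k\to\infty$, the exploitability tends to $2$ while the right side of $(\star)$ tends to $0$. The lower bound uses nothing about the weights or the windows, so it also holds for best responses to the whole history.

The example also shows that the coefficient of $(\rho_1+\rho_2)/T$ in (3) cannot be lowered. Both players play the same mixture, so their realised utilities are $0$ and $\rho_i\le n-1$. With $T=n\to\infty$, we then have $(\rho_1+\rho_2)/T\le2$, while $E_T\to2$ and the first term of (3) vanishes.

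One might still hope that $(\star)$ holds when $T$ is much larger than $k$. The next theorem rules this out.

**Theorem 7 (Failure with three strategies).** *Let $T\ge4000$ be divisible by $4$, and let $\eta\ge32(\ln T)/T$. There is a $4\times2$ game, depending on $T$ and $\eta$, with initial strategies from which VDO has*

$$k=3\qquad\text{and}\qquad E_T\ge\frac1{20},$$

*however ties are broken. The final populations contain the supports of a Nash equilibrium of the full game.*

The prescribed rate $\eta=\sqrt{2\ln3/T}$ meets the hypothesis for $T\ge10^5$, and there $(\star)$ asserts $E_T<1/100$.

The proof is in Appendix A. The column player changes its play at time $3T/4$, and the row player's window then restarts. The best response in the new window is an old row whose weight has become negligible. It masks a hidden row that is best over the whole run.

**Remark 8 (Where the original argument fails).** Step 3 of [9, Appendix C] applies the MWU bound to a virtual learner on the final population and treats the result as a bound on VDO's regret. There are two gaps. First, the virtual learner collects payoffs from strategies that VDO cannot yet play, which Theorem 6 exploits. Second, it competes only with the final population, whereas (1) ranges over all of $S_i$. Theorem 7 shows that containing an equilibrium's support does not close this second gap.

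## 6 REPAIRING THE ADMISSION RULE

Both repairs keep the weights (2) and change only which strategies are admitted.

### 6.1 Admission on Positive Regret

Consider the following two rules.

- *Immediate admission.* After round $t$, admit every outside strategy with $R_i^t(s)>0$.
- *Look-ahead admission.* Before playing round $t$, compute both mixtures from (2). If playing them would give $R_i^t(s)>0$ for some $i$ and some $s\notin\Pi_i^t$, add $s$ to $\Pi_i^t$ and repeat. Otherwise, play them.

Each repetition in the second rule admits a strategy, so the whole run has at most $2(k-1)$ repetitions.

**Corollary 9 (Recovery of the asserted bound).** *Let $k\ge2$ and $\eta=\sqrt{2\ln k/T}$. With look-ahead admission, $(\star)$ holds. With immediate admission, it holds with an additional $4/T$.*

*Proof.* Look-ahead admission gives $\rho_i=0$ by construction. Under immediate admission, $s\notin\Pi_i^t$ implies $R_i^{t-1}(s)\le0$, so $R_i^t(s)\le2$ and $\rho_i\le2$. Apply (3). □

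These rules need an oracle for the best response to $\bar\pi_{-i}^t$ *among strategies outside the population*. That is stronger than VDO's oracle, and the populations may grow larger. Corollary 9 thus concerns a modified algorithm.

### 6.2 Best Responses to the Whole History

With the ordinary oracle, Lemma 3 gives the rate of [10, Section 3.3] in the full game, with no assumption on the cost of admissions.

**Proposition 10 (Global best responses).** *Suppose both players use virtual weights and start with one strategy. Suppose each queries a best response to $\bar\pi_{-i}^t$ after at least one of every $m$ consecutive rounds, makes at most one query per round, and admits exactly these responses. Then*

$$E_T\le\frac{2k\ln2}{\eta T}+\eta+\frac{4mk}{T}.$$

*For $\eta=\sqrt{2k\ln2/T}$ and $T\ge m^2k$, this is $O(\sqrt{k/T})$.*

*Proof.* Fix a player and let $W^t=\sum_{s\in\Pi^t}w^t(s)$. Let $t'<t$ be the last query time before round $t$, or $0$ if there is none. Then $t-t'\le m$, and $\Pi^t$ contains a maximiser of $R^{t'}$. The difference between two regrets changes by at most $2$ per round, so

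$$w^t(s)\le e^{2\eta m}W^t\qquad\text{for every }s\in S.\tag{4}$$

Each admission therefore multiplies the total weight by at most $c=2e^{2\eta m}$. The initial total is $1$, so Lemma 3 gives $W^T\le c^{k-1}$. By (4), $w^T(s)\le c^k$ for every $s\in S$. Thus $R^T(s)\le k\ln2/\eta+2mk+\eta T/2$, and (1) completes the proof. □

## 7 CONCLUSION

Virtual weights alone do not give exploitability $O(\sqrt{\ln k/T})$. They give this rate up to the hidden regret, which the admission rule must control. VDO's window rule allows hidden regret linear in $T$, while admission on positive regret keeps it bounded. All our upper bounds follow from the fact that play never increases a population's normalised weight.

*Future work* could identify classes of games in which admission on positive regret keeps the populations small.

## A PROOF OF THEOREM 7

**Step 1: The game.** Let $N=3T/4$. Put $p_1=1$ and $p_t=1/(1+e^{\eta(t-1)/2})$ for $t\ge2$. The averages $\bar p_t=(p_1+\dots+p_t)/t$ strictly decrease. Since $\sum_{j\ge1}e^{-\eta j/2}\le2/\eta$,

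$$\frac1N\le\bar p_N<\bar p_{N-1}\le\frac{1+2/\eta}{N-1}\le\frac2T+\frac4{\eta T}<\frac17.$$

Choose $\theta\in(\bar p_N,\bar p_{N-1})$ and set

$$\delta=\frac{3\theta}{2(1-\theta)},\qquad\varepsilon=\frac\delta2e^{-\eta T},\qquad A=\begin{pmatrix}-1/2&1\\0&-\delta\\-\varepsilon&0\\-1/70&1/2\end{pmatrix}.$$

Then $2/T<\delta<1/4$ and $\varepsilon<\delta/(2N)<1/100$. Call the columns $a$ and $b$, and start from row 1 and column $a$. Against probability $q$ on $b$, the four rows earn

$$f_1(q)=\frac{3q-1}2,\qquad f_2(q)=-\delta q,\qquad f_3(q)=-\varepsilon(1-q),\qquad f_4(q)=\frac q2-\frac{1-q}{70}.$$

As $N\ge3000$,

$$f_1(q),\,f_4(q)<-1/100\qquad\text{for }0\le q\le1/N.\tag{5}$$

Write $x^t=\pi_1^t$ and $q_t=\pi_2^t(b)$. Let $D_t$ be the column player's cumulative utility for $b$ minus that for $a$, through round $t$. While row 4 is outside the population,

$$D_t-D_{t-1}=-\tfrac32x^t(1)+\delta x^t(2)-\varepsilon x^t(3).\tag{6}$$

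Once $b$ has been admitted, (2) shows that $D_{t-1}>0$ implies $1/2<q_t<1$.

**Step 2: Column $b$ enters after round $N$.** While only $a$ is played, row 2 is the unique best response. It is admitted after round 1, and during this period $x^t(1)=p_t$ and $x^t(2)=1-p_t$. By (6) and the identity $\delta=(\frac32+\delta)\theta$,

$$D_t=t\big(\tfrac32+\delta\big)(\theta-\bar p_t).$$

This is negative for $t<N$ and positive for $t=N$. The column player's window is still the whole history, so it admits $b$ exactly after round $N$.

**Step 3: Row 3 enters after round $N+1$.** At that time the row player's window consists of rounds $2,\dots,N+1$. Its average is $q=q_{N+1}/N\in(\frac1{2N},\frac1N)$, so

$$f_3(q)>-\varepsilon>-\frac{\delta}{2N}>f_2(q).$$

Together with (5), this makes row 3 the unique best response. It is admitted, and the window restarts.

**Step 4: Row 4 never enters.** We show by induction on $t=N,\dots,T$ that $D_t>0$ and $4\notin\Pi_1^{t+1}$. Step 2 gives the case $t=N$. Let $t>N$ and assume the claim for $N,\dots,t-1$. Then $q_{N+1},\dots,q_t\in(1/2,1)$.

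If $t=N+1$, the row admitted is row 3. If $t>N+1$, the window average $q$ lies in $(1/2,1)$, where

$$f_1(q)>q/2>\max\{f_2(q),f_3(q),f_4(q)\}.$$

The unique best response is then row 1, which is already present. In both cases $4\notin\Pi_1^{t+1}$.

Before round $t$, the cumulative utility of row 1 minus that of row 2 is at most

$$-\frac N2+(1+\delta)\frac T4\le-\frac T{16}.$$

Hence $x^t(1)\le e^{-\eta T/16}x^t(2)\le T^{-2}x^t(2)$. Since $\delta>2/T$, this gives $\frac32x^t(1)\le\frac\delta2x^t(2)$. Row 3 gains at most $\delta<1$ per round on row 2, so $x^t(3)\le e^{\eta T}x^t(2)$ and $\varepsilon x^t(3)\le\frac\delta2x^t(2)$. By (6), $D_t\ge D_{t-1}>0$, completing the induction.

**Step 5: Exploitability and equilibrium.** The final populations are $\{1,2,3\}$ and $\{a,b\}$, so $k=3$. Each of the last $T/4$ rounds has $q_t>1/2$, so $\bar\pi_2^T(b)>1/8$. Since $f_4$ is increasing, row 4 earns at least $f_4(1/8)=1/20$ against $\bar\pi_2^T$. Column $a$ has no positive entry, so it earns the column player at least $0$. Thus $E_T\ge1/20$.

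Finally, let $q^*=\varepsilon/(\varepsilon+\delta)<1/N$ and $v=-\varepsilon\delta/(\varepsilon+\delta)$. The row mixture $(0,q^*,1-q^*,0)$ earns $v$ against both columns. Against the column mixture $(1-q^*,q^*)$, rows 2 and 3 earn $v>-1/100$, and rows 1 and 4 earn less by (5). These two mixtures form a Nash equilibrium supported in the final populations. □
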